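\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\Fcv}{\mathcal{F}_{\mathrm{cv}}}
\newcommand{\Fscv}{\mathcal{F}_{\mathrm{scv}}}
\newcommand{\Fsp}{\mathcal{F}_{\mathrm{sp}}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\boxit}[1]{\begin{center}\fbox{\parbox{0.92\textwidth}{#1}}\end{center}}

\title{The oracle complexity of stochastic convex optimization\\
when function values are exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard lower bounds for stochastic convex optimization use oracles that
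corrupt both function values and subgradients. We ask what happens when only the
subgradients are noisy. On a $d$-dimensional cube, the known rates survive, up to
logarithmic factors, for about $d^2$ queries for convex and strongly convex
functions, and for about $dk$ queries for functions with a $k$-sparse minimizer.
The second threshold is sharp: we minimize any such function from
$\widetilde O(dk)$ function values, improving on the general bound
$\widetilde O(d^2)$. Below the threshold, the two kinds of information can
reinforce each other. For sparse minimizers and Euclidean noise, the minimax
error after $T$ queries is $\widetilde\Theta(k^{3/2}/T)$ when $k^2\le T\ll dk$,
although exact values alone and noisy subgradients alone each give only the rate
$1/\sqrt T$.
\end{abstract}

\section{Introduction}

In many optimization problems the objective is easier to obtain accurately than
its gradient. A value is one number, whereas a gradient is a long vector that may
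have to be subsampled, sketched or quantized. A method then sees exact values
together with unbiased but noisy subgradients. Stochastic gradient descent and
mirror descent ignore the values. Line searches use them, and have been analyzed
with random gradients for smooth objectives~\cite{CS}. To our knowledge, however,
it has not been asked whether exact values change the minimax complexity of
nonsmooth stochastic optimization.

When both answers are noisy, that complexity is well understood. Building on
Nemirovski and Yudin~\cite{NY}, Agarwal, Bartlett, Ravikumar and
Wainwright~\cite{ABRW} (henceforth ABRW) determined it for convex functions,
strongly convex functions, and convex functions with a sparse minimizer. Their
theorems mention only the size of the subgradient noise, but their proofs need the
noise in the values. Each of their hard families is finite, and one exact value at
a generic point identifies the function.

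When only exact values are available, $\widetilde O(d^2)$ queries suffice in
dimension $d$~\cite{Protasov,LSV}. This was recently shown to be nearly optimal;
see Kerger~\cite{Kerger} and Dorn et al.~\cite{Dorn}, who extend a Euclidean
theorem of Zhang et al. Smaller query counts are known when the \emph{gradients}
are sparse~\cite{WDBS}, and for submodular functions with a sparse
minimizer~\cite{GJS}. For a general convex function with a sparse minimizer, we
know of no earlier high-accuracy bound below $d^2$.

This paper determines the effect of exact values on all three classes of ABRW, up
to logarithmic factors. First, their lower bounds remain true until the number of
queries reaches about $d^2$, or about $dk$ for $k$-sparse minimizers. Second, they
fail from that point on. We show that $\widetilde O(d\log N)$ values suffice to
compete with the best of any $N$ given points, and so the derivative-free
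complexity of the sparse class is $\widetilde\Theta(dk)$. Third, if the noise is
bounded in the Euclidean norm, then values and noisy subgradients together compete
with $N$ points at the dimension-free rate $\widetilde O((\log N)/T)$. This rate is
optimal for sparse minimizers, and neither source of information achieves it alone.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:results} states the
results and compares them with known rates. Section~\ref{sec:proofs} contains the
proofs, which use one framework for the lower bounds and one for the upper bounds.
Two technical lemmas are proved in the appendices.

\paragraph{Notation:}
For $p\in[1,\infty]$, let $q$ be the conjugate exponent and
$\bar p=\max\{p,2\}$. We assume $d\ge2$ and put $\Lambda=\log(2d)$. The letters
$c,C$ denote positive universal constants that may change between occurrences. A
tilde hides factors polylogarithmic in the dimension, the inverse accuracy and
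$\log N$. For a positive definite matrix $A$, let $\|x\|_A^2=x^\top Ax$. We write
$\mathrm{KL}$ for the Kullback--Leibler divergence and $W_2$ for the quadratic
Wasserstein distance.

\section{Background and problem formulation}\label{sec:setup}

\subsection{Oracles with exact values}

Except in Theorem~\ref{thm:finite}, the domain is the cube $\Sset=[-r,r]^d$. A
method makes at most $T$ adaptive queries in $\Sset$ and then returns a point
$\widehat x\in\Sset$. It may be randomized, and only its queries are counted.

\begin{definition}
An \emph{exact-value oracle} for a convex function $f$, with parameters $(p,L)$,
answers a query $x$ with a pair $(f(x),\widehat z(x))$ such that
\[
\E[\widehat z(x)]\in\partial f(x)\qquad\text{and}\qquad
\E\|\widehat z(x)\|_p^2\le L^2 .
\]
Different calls use independent randomness.
\end{definition}

The conditions on $\widehat z$ are those of ABRW, whose oracle returns an
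unbiased estimate in place of $f(x)$. For a class $\mathcal F$, the minimax error is
\[
\epsilon_T^*(\mathcal F)=\inf_{\text{methods}}\ \sup_{f\in\mathcal F}\
\sup_{\text{oracles}}\ \E\Big[f(\widehat x)-\min_{\Sset}f\Big].
\]
Thus one method must work for every admissible oracle, whereas ABRW fix the oracle
first. Let $\epsilon^0_T(\mathcal F)$ be the same quantity for methods that see
only the values. Clearly $\epsilon_T^*\le\epsilon_T^0$.

\subsection{Function classes}

\begin{definition}
The class $\Fcv$ consists of the convex functions on $\Sset$ that are
$L$-Lipschitz in the $\ell_q$-norm. A function $f\in\Fcv$ belongs to $\Fscv$ if
$f-\frac{\gamma^2}{2}\|\cdot\|_2^2$ is convex. It belongs to $\Fsp(k)$, where
$1\le k\le d$, if some minimizer over $\Sset$ has at most $k$ nonzero entries.
\end{definition}

For $\Fscv$ we assume $0<\gamma^2rd^{1/p}\le L/2$. Up to the constant, this is
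necessary for the class to be nonempty~\cite{ABRW}. The sparse class of ABRW is
the case $p=\infty$; we allow every $p$. Nothing is assumed about sparsity of
subgradients, and the output of a method need not be sparse. Note that
$\Fsp(d)=\Fcv$.

\section{Main results and their consequences}\label{sec:results}

\subsection{Convex and strongly convex Lipschitz functions}

For the first two classes, exact values are of no real use until they suffice by
themselves.

\begin{theorem}\label{thm:dense}
For all $p\in[1,\infty]$ and $d\le T\le c\,d^2/\Lambda^2$,
\begin{align*}
\epsilon_T^*(\Fcv)&\ge\frac{c}{\Lambda^2}\,\frac{Lr\,d^{1-1/\bar p}}{\sqrt T},\\
\epsilon_T^*(\Fscv)&\ge\frac{c}{\Lambda^4}\,
\min\Big\{\frac{L^2d^{1-2/\bar p}}{\gamma^2T},\
\frac{Lr\,d^{1-1/\bar p}}{\sqrt T}\Big\}.
\end{align*}
\end{theorem}

\paragraph{Remarks:}
Apart from the logarithms, these are the rates of Theorems~1 and~2 of ABRW, and
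they are attained by methods that never read a function value. The range of $T$
cannot be extended by more than logarithmic factors, by~\cite{Protasov,LSV} or by
Theorem~\ref{thm:upper}(a) with $k=d$.

\subsection{Convex Lipschitz functions with sparse minimizers}

For the sparse class, both the threshold and the rate can change.

\begin{theorem}\label{thm:lower}
For all $p\in[1,\infty]$ and $k\le T\le c\,dk/\Lambda^4$,
\begin{align}
\epsilon_T^*(\Fsp(k))&\ge\frac{c}{\Lambda^5}\,\frac{Lr\,k}{\sqrt T}\,
\max\{k,T/k\}^{-1/\bar p},\label{eq:lowerboth}\\
\epsilon_T^0(\Fsp(k))&\ge\frac{c}{\Lambda^5}\,Lr\sqrt k\,
\max\{k,T/k\}^{-1/p}.\label{eq:lowervalues}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $p\in[1,\infty]$ and $1\le k\le d$.
\begin{itemize}
\item[(a)] If $0<\delta\le1/2$ and $T\ge C\,dk\log^6(d/\delta)$, then
$\epsilon_T^0(\Fsp(k))\le Lr\,\delta$.
\item[(b)] For every $T\ge1$,
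\[
\epsilon_T^*(\Fsp(k))\le C\,Lr\,d^{1/2-1/\bar p}\,\frac{k^{3/2}\log^4(dT)}{T}.
\]
\end{itemize}
\end{theorem}

Stochastic mirror descent has error $\widetilde O(Lr\,k^{1-1/\bar p}/\sqrt T)$ on
$\Fsp(k)$; see Appendix~C of ABRW. Combining this with the two theorems gives the
following values of $\epsilon_T^*(\Fsp(k))/(Lr)$. The entries and the threshold
$dk$ are correct up to logarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}
 & $k\le T\le k^2$ & $k^2\le T\ll dk$ & $T\gg dk$\\ \hline
$1\le p\le2$ & $\sqrt{k/T}$ & $k^{3/2}/T$ & below any fixed power of $1/d$\\
$p=\infty$ & $k/\sqrt T$ & $k/\sqrt T$ & below any fixed power of $1/d$
\end{tabular}
\end{center}

\paragraph{Remarks:}
\begin{enumerate}
\item[(a)] Take $p=\infty$. By~\eqref{eq:lowervalues} and
Theorem~\ref{thm:upper}(a), the number of function values needed for error
$\epsilon$ is $\widetilde\Theta(dk)$ for every $\epsilon\le cLr\sqrt k/\Lambda^5$.
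A sparse minimizer thus replaces one factor of $d$ in the general bound by $k$, and
leaves the other.

\item[(b)] Theorem~\ref{thm:upper}(a) cannot be obtained by computing the gradients
of a first-order method with $d$ finite differences each, because $\Omega(d)$
gradients are needed even for $k=1$. Indeed, let $L=r=1$ and
$f_j(x)=\max\{0,\,(1-\sum_ix_i)/d,\,\max_{i\ne j}x_i\}$, which vanishes at $e_j$.
If the missing piece $x_j$ is restored, the function is at least $1/(2d)$
everywhere. An oracle that returns the first active piece therefore lets a method
test only one value of $j$ per query.

\item[(c)] Take $p=2$ and $k^2\le T\ll dk$. With noisy values and noisy
subgradients, the error is at least $cLr\sqrt{k/T}$, by Theorem~1 of ABRW applied
to $k$ coordinates. With exact values and no subgradients, it is
$\widetilde\Omega(Lrk/\sqrt T)$ by~\eqref{eq:lowervalues}. With exact values and
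noisy subgradients, it is $\widetilde\Theta(Lrk^{3/2}/T)$. For comparison, the
recent results of~\cite{BGMM} on the $\ell_1$-ball give $\widetilde O(Lrk/T)$ when
the subgradients too are exact.
\end{enumerate}

\subsection{Competing with a finite set}

Our methods use sparsity only to count the possible minimizers.

\begin{theorem}\label{thm:finite}
Let $\Sset\subset\R^d$ be a compact convex set with nonempty interior, and let
$Y\subset\Sset$ be a given set of $N$ points with Euclidean diameter at most $R$.
Let $f$ be convex and $L_2$-Lipschitz on $\Sset$ in the Euclidean norm. For
$0<\epsilon\le L_2R$, put $\ell=\log\big(4L_2R\log(2N)/\epsilon\big)$. One can
find a point $\widehat x\in\operatorname{conv}Y$ such that
$f(\widehat x)\le\min_Yf+\epsilon$ with probability at least $1/2$, using either
\begin{itemize}
\item[(a)] at most $C\,d\log(2N)\,(\ell+\log d)^4$ function values, or
\item[(b)] at most $C\,(L_2R/\epsilon)\log(2N)\,\ell^2$ calls to an exact-value
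oracle with parameters $(2,L_2)$.
\end{itemize}
\end{theorem}

Repeating the method and keeping the best point makes the failure probability
exponentially small. Since Theorem~\ref{thm:finite} implies
Theorem~\ref{thm:upper}, neither bound can be improved in general by more than
logarithmic factors.

\section{Proofs of results}\label{sec:proofs}

Sections~\ref{sec:lbframe} and~\ref{sec:lbproof} prove the lower bounds, and
Sections~\ref{sec:ubframe} to~\ref{sec:ubproof} the upper bounds. Besides Pinsker's
inequality, we use three standard facts.
\begin{itemize}
\item[(F1)] \emph{Talagrand's inequality}~\cite{Talagrand}: every probability
measure $\nu$ on $\R^m$ satisfies $W_2^2(\nu,N(0,I))\le2\,\KL{\nu}{N(0,I)}$.
\item[(F2)] \emph{The $M^*$ bound}~\cite[Section~9.4]{Vershynin}: if
$\mathcal K\subset\R^d$ is bounded and $E$ is the kernel of an $n\times d$ standard
Gaussian matrix, then
$\E\operatorname{diam}(\mathcal K\cap E)\le Cn^{-1/2}\,
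\E\sup_{w\in\mathcal K}\ip{\omega}{w}$, where $\omega\sim N(0,I)$.
\item[(F3)] \emph{Bernstein's inequality}~\cite[Section~2.8]{Vershynin}: if
$(X_i,X_i')$ are i.i.d.\ centered Gaussian pairs with variances at most one, and
$0<u\le1$, then
$\P\big[|\frac1m\sum_{i\le m}X_iX_i'-\E X_1X_1'|>u\big]\le2e^{-cmu^2}$.
\end{itemize}

\subsection{Framework for the lower bounds}\label{sec:lbframe}

As in ABRW, we show that optimizing well identifies a hidden parameter, and then
that the answers of the oracle do not identify it. The values can no longer be
noisy, so we put the noise into the function. The objective is a maximum of random
pieces, each carrying a faint copy of one sparse vector. Maxima of linear forms
also underlie the recent derivative-free lower bounds~\cite{Kerger,Dorn}, but we
use none of those results.

\subsubsection{A random family of functions}

Let $C_0$ be a large universal constant, and $C_1$ an integer that is large in
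terms of $C_0$. Given positive integers $G,k_0,B$, put $K=Gk_0$ and $d_0=Bk_0$. Call
these integers \emph{admissible} if
\begin{equation}\label{eq:admissible}
K\le\min\{k,T\},\qquad KB\le d,\qquad B\ge C_1,\qquad C_1\Lambda^2T\le Kd_0,
\end{equation}
and either $k_0\ge C_1\Lambda^2$ or $K=1$.

Divide the first $KB$ coordinates into $K$ \emph{blocks} of size $B$, and the
blocks into $G$ \emph{groups} of $k_0$ blocks. Each group has $d_0$ coordinates.
Draw $v\in\{0,1\}^d$ as follows. Independently, each block is empty with
probability $1/2$, and otherwise contains a single one in a uniformly random
position. Coordinates outside the blocks are zero.

Assign $k_0$ of the indices $t\in\{1,\dots,K\}$ to each group, and let $x^{(t)}$ be
the vector $x$ with all coordinates outside the group of $t$ set to zero. Let
$\xi_t$ be a standard Gaussian vector supported on that group, with
$v,\xi_1,\dots,\xi_K$ independent. For a slope $\Gamma>0$ to be chosen, define
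\[
\alpha=C_0\sqrt{\Lambda/k_0},\qquad a_t=\xi_t-\alpha v^{(t)},\qquad
F(x)=\frac{\Gamma}{\alpha k_0}\max_{t\le K}
\Big\{\ip{a_t}{x}+\frac\alpha2\|x^{(t)}\|_1\Big\}.
\]
Set $\gamma=0$ for the classes $\Fcv$ and $\Fsp(k)$, and let
\begin{equation}\label{eq:gap}
\Delta=\max_{0\le s\le r}\Big\{\Gamma s-\frac{K\gamma^2s^2}{2}\Big\}
\ \ge\ \frac12\min\Big\{\Gamma r,\frac{\Gamma^2}{K\gamma^2}\Big\}.
\end{equation}
The objective is $f=\max\{F,-\Delta/256\}$ if $\gamma=0$, and
$f=F+\frac{\gamma^2}{2}\|\cdot\|_2^2$ if $\gamma>0$.

\subsubsection{Optimizing well requires finding the support}

Call a coordinate $i$ \emph{heavy} for $x$ if $|x_i|$ exceeds one quarter of the
$\ell_1$-norm of $x$ on the block of $i$. A block has at most three heavy
coordinates. Let $H(x)$ be the number of heavy coordinates with $v_i=1$.

\begin{lemma}\label{lem:geometry}
On an event $\mathcal E$ of probability at least $2/5$, the following hold.
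\begin{itemize}
\item[(a)] The subgradients of each piece of $F$ are supported on its group, with
entries at most $3\Gamma/\sqrt{k_0}$ in absolute value.
\item[(b)] For all $x\in\Sset$, we have
$f(x)-\min_\Sset f\ge\Delta\,(1/256-H(x)/K)$.
\item[(c)] If $\gamma=0$, then $f$ has a $K$-sparse minimizer.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that every group has at least $k_0/4$ nonempty
blocks, and that
\[
\|\xi_t\|_\infty\le\alpha\sqrt{k_0},\qquad
\ip{\xi_t}{v}\le\frac{\alpha k_0}{16},\qquad
\|\bar\xi_t\|_\infty\le\frac\alpha4\qquad\text{for all }t,
\]
where $\bar\xi_t$ is the mean of the $k_0$ Gaussian vectors in the group of $t$.
The condition on the blocks has probability $1/2$ if $K=1$, and otherwise has
probability at least $1-Ge^{-k_0/8}\ge1/2$. The other conditions ask at most $3d^2$
Gaussian variables to stay within $C_0\sqrt\Lambda/16$ standard deviations. They
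fail with probability at most $1/10$.

Claim (a) holds because $\alpha\sqrt{k_0}+3\alpha/2\le3\alpha\sqrt{k_0}$. Next,
\[
F(v)=\frac{\Gamma}{\alpha k_0}\max_t
\Big\{\ip{\xi_t}{v}-\frac\alpha2\|v^{(t)}\|_1\Big\}\le-\frac{\Gamma}{16}.
\]
Let $s$ attain the maximum in~\eqref{eq:gap}. Since $F$ is positively homogeneous
and $\|v\|_2^2\le K$, we get $f(sv/16)\le-\Delta/256$. This proves (c).

Finally, a maximum is at least an average. Writing $x_{[j]}$ for the restriction of
$x$ to block $j$, we have
\[
F(x)\ge\frac{\Gamma}{K}\sum_{j=1}^K
\Big(\frac14\|x_{[j]}\|_1-\ip{v_{[j]}}{x_{[j]}}\Big).
\]
A summand is negative only if its block contains a heavy coordinate $i$ with
$v_i=1$. Such a block contributes at least $-\Gamma|x_i|/K$, and
$-\Gamma|x_i|/K+\gamma^2x_i^2/2\ge-\Delta/K$. Hence $f(x)\ge-\Delta H(x)/K$, which
gives (b).
\end{proof}

\subsubsection{Oracle answers and linear measurements}

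At a query $x$, let $t$ be the first maximizing index in the definition of $F$, and
put $z=\frac{\Gamma}{\alpha k_0}\big(a_t+\frac\alpha2\operatorname{sign}(x^{(t)})\big)$.
If $\gamma=0$ and $F(x)<-\Delta/256$, put $z=0$ instead. Then
$z+\gamma^2x\in\partial f(x)$. Each of the following oracles returns $f(x)$, and
each comes with its own slope.

\boxit{\textbf{Oracle A: one coordinate.} Pick a coordinate $i$ uniformly from the
group of $t$, and return $\widehat z=d_0z_ie_i+\gamma^2x$. The slope is
$\Gamma=L\sqrt{k_0}/(6d_0)$.

\medskip
\textbf{Oracle B: an occasional full subgradient.} Let $\pi=K/(C_1\Lambda T)$.
Return $\widehat z=z/\pi+\gamma^2x$ with probability $\pi$, and
$\widehat z=\gamma^2x$ otherwise. The slope is
$\Gamma=L\sqrt{\pi k_0}/(6d_0^{1/p})$.

\medskip
\textbf{Oracle C: values only.} Return no subgradient. The slope is
$\Gamma=L\sqrt{k_0}/(6d_0^{1/p})$.}

Oracle A is modeled on the first oracle of ABRW, and Oracle B uses a device
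from~\cite{ACDFSW}. Recall that $\gamma^2\|x\|_p\le L/2$ on $\Sset$. By
Lemma~\ref{lem:geometry}, on $\mathcal E$ the function $f$ belongs to the intended
class, and Oracles A and B have parameters $(p,L)$.

All three oracles can be simulated, without knowledge of $v$, by two kinds of
access to the vectors $a_t$. A \emph{max query} at $x$ returns the first maximizing
index $t$ and the number $\ip{a_t}{x}$. A \emph{linear query} returns
$\ip{a_t}{u}$ for a chosen $t$ and $u$. Simulating $T$ calls takes $T$ max queries
and a total of at most $n$ queries, where $n$ depends only on the coins of the
oracle and
\begin{equation}\label{eq:count}
\E n\le2T+\pi Td_0 .
\end{equation}

\subsubsection{Lower bounds on finding the support}

A max query returns an exact real number, together with an inequality for each of
the other $K-1$ vectors. The next lemma shows that it is nevertheless worth only
about $1+\log K$ linear measurements. The proof is in Appendix~\ref{app:info}.

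\begin{lemma}\label{lem:info}
Let the parameters be admissible. Consider a deterministic adaptive strategy that
makes $T$ max queries and at most $n$ queries in total. For a fixed vector $v$, let
$\P_v$ be the law of its answers. Then
\[
\sum_{i=1}^{KB}\KL{\P_v}{\P_{v+e_i}}\le C\alpha^2(n+T\log K)+1 .
\]
\end{lemma}

We combine this with a testing argument in the style of~\cite{ACD}.

\begin{lemma}\label{lem:lower}
Let the parameters be admissible. With any of the three oracles, every method has
expected error at least $\Delta/2560$ on some function of the intended class.
\end{lemma}

\begin{proof}
Run the method on the random function $f$, whether or not $\mathcal E$ occurs. Let
$\P_v$ now also include the coins of the method and of the oracle, and put
$I_i(v)=\KL{\P_v}{\P_{v+e_i}}$. Condition on the coins, apply
Lemma~\ref{lem:info}, and average. By~\eqref{eq:admissible} and~\eqref{eq:count},
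\[
\sum_iI_i(v)\le\frac{CC_0^2\Lambda}{k_0}(T\Lambda+\pi Td_0)+1
\le\frac{CC_0^2}{C_1}\,KB\qquad\text{for every }v.
\]
Let $\E_j$ denote expectation over $v$ given that block $j$ is empty. By Pinsker's
inequality,
\begin{align*}
\E H(\widehat x)&=\frac1{2B}\sum_{j}\sum_{i\in\text{block }j}
\E_j\,\P_{v+e_i}[\,i\text{ is heavy for }\widehat x\,]\\
&\le\frac1{2B}\sum_j\Big(3+\sum_{i\in\text{block }j}\E_j\sqrt{I_i(v)/2}\Big).
\end{align*}
For nonnegative variables, $\E_j\le2\E$. The Cauchy--Schwarz inequality then gives
\[
\frac{\E H(\widehat x)}{K}\le\frac{3}{2B}+\sqrt{\frac{CC_0^2}{C_1}}\le\frac1{2560},
\]
provided $C_1$ is large. So $H(\widehat x)>K/512$ has probability at most $1/5$.
With probability at least $1/5$, therefore, $\mathcal E$ occurs and the error is at
least $\Delta/512$. Averaging over the functions in $\mathcal E$ proves the lemma.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:dense} and~\ref{thm:lower}}\label{sec:lbproof}

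It remains to choose the parameters. Let $T\ge k$, and put
$\kappa=\lfloor k/(2C_1)\rfloor$ and $d_*=\max\{k,T/k\}$.

\paragraph{Case 1: $\kappa\ge C_1\Lambda^2$.}
Here we need only $T\le c\,dk/\Lambda^2$. For Oracle A, take
$k_0=\min\{\kappa,\lceil2C_1\Lambda^2T/\kappa\rceil\}$. For Oracles B and C, take
$k_0=\kappa$. In all cases put
\[
G=\lfloor\kappa/k_0\rfloor,\qquad
B=C_1+\Big\lfloor\frac{C_1\Lambda^2T}{Kk_0}\Big\rfloor .
\]
Then $k_0\ge C_1\Lambda^2$ and $\kappa/2\le K\le\kappa$. If $c$ is small enough, we
also have
\[
KB\le C_1\kappa+\max\Big\{\frac\kappa2,\frac{C_1\Lambda^2T}{\kappa}\Big\}\le d,
\]
so the parameters are admissible. For Oracle A we have $d_0\le C\Lambda^2T/k$ and
$k_0\ge c\min\{k,T/k\}=cT/d_*$. For Oracles B and C we have $d_0\le C\Lambda^2d_*$
and $k_0=K\ge ck$. The three slopes therefore satisfy
\begin{equation}\label{eq:slopes}
\Gamma_A\ge\frac{cLk}{\Lambda^2\sqrt T}\,d_*^{-1/2},\qquad
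\Gamma_B\ge\frac{cLk}{\Lambda^2\sqrt T}\,d_*^{-1/p}\quad(p\ge2),\qquad
\Gamma_C\ge\frac{cL\sqrt k}{\Lambda^2}\,d_*^{-1/p}.
\end{equation}
Now apply Lemma~\ref{lem:lower} with $\gamma=0$, so that $\Delta=\Gamma r$. Oracle A
gives~\eqref{eq:lowerboth} for $p\le2$, Oracle B gives it for $p>2$, and Oracle C
gives~\eqref{eq:lowervalues}.

For Theorem~\ref{thm:dense}, take $k=d$. If its range of $T$ is nonempty, then
$d\ge\Lambda^2/c$, so we are in Case~1 with $d_*=d$. Both claims follow from
Lemma~\ref{lem:lower}, \eqref{eq:gap}, \eqref{eq:slopes} and $K\le d$.

\paragraph{Case 2: $\kappa<C_1\Lambda^2$.}
Then $k\le C\Lambda^2$. Take $G=k_0=1$ and $B=\lceil C_1\Lambda^2T\rceil$. These
parameters are admissible when $T\le c\,dk/\Lambda^4$, and the slopes
satisfy~\eqref{eq:slopes} with $1$ and $T$ in place of $k$ and $d_*$. Since
$d_*\ge T/k$, this substitution loses a factor of at most $k^{3/2}\le C\Lambda^3$.
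Lemma~\ref{lem:lower} completes the proof of Theorem~\ref{thm:lower}.

\subsection{Framework for the upper bounds}\label{sec:ubframe}

We turn to Theorem~\ref{thm:finite}, and rescale so that $L_2=R=1$. As in the
halving algorithm~\cite{Littlestone}, we maintain a set $V\subseteq Y$ of
candidates. Let $g$ be a subgradient at a point $x$. A candidate $y$ with
$\ip{g}{y-x}\ge-\epsilon$ can be deleted, because $x$ is then almost as good as $y$.

The difficulty is that even when $x$ is the mean of the candidates, very few of
them may satisfy this inequality. But the numbers $\ip{g}{y-x}$ sum to zero. If only
a few are positive, those few are large, and a crude estimate of $g$ detects them.
We shall make the cost of a cut proportional to the fraction of candidates that it
deletes.

\subsubsection{From values to inner products}

Fix $\eta\in(0,1]$. To \emph{probe} $f$ at $x\in\operatorname{conv}Y$, draw $x'$
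uniformly from a closed cube that lies in the interior of $\Sset$ and within
distance $\eta$ of $x$. Independently, draw $\zeta$ uniformly from the Euclidean ball
of radius $\eta$. Almost surely $f$ is differentiable at $x'$, and we put
$g=\nabla f(x')+\zeta$. Convexity and the Lipschitz condition give
\begin{equation}\label{eq:probe}
\|g\|_2\le2,\qquad f(y)\ge f(x)+\ip{g}{y-x}-3\eta\quad\text{for all }y\in Y.
\end{equation}
The following variant of the finite-difference argument of~\cite{LSV} is proved in
Appendix~\ref{app:fd}.

\begin{lemma}\label{lem:fd}
Let $u_1,\dots,u_m$ be independent of $(x',\zeta)$, and let $\theta>0$. From $m+1$
function values one can compute $m$ numbers whose joint law with
$(x',u_1,\dots,u_m)$ is within total variation distance $\theta$ of the
corresponding law for $\ip{g}{u_1},\dots,\ip{g}{u_m}$.
\end{lemma}

\subsubsection{Deleting candidates}

A \emph{pilot} is a rule that assigns the following to each nonempty $V\subseteq Y$:
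\begin{itemize}
\item a subset $U\subseteq V$ with $|U|\ge|V|/2$, whose mean we call $x$;
\item a positive definite matrix $A$ with $\|y-x\|_{A^{-1}}\le1$ for all $y\in U$;
\item for each $n$, an estimate $\bar g$ of the probe vector $g$ at $x$, computed
from $n$ oracle calls at $x'$ or from $n$ inner products with directions drawn in
advance.
\end{itemize}
Write $Z(y)=\ip{g}{y-x}$ and $s=\epsilon+\avg_{y\in U}|Z(y)|$. The pilot \emph{has
constant} $M\ge1$ if, for all $n\le\eta^{-2}$,
\begin{equation}\label{eq:pilot}
\|g\|_A\le Ms\qquad\text{and}\qquad
\E\big[\|\bar g-g\|_A\mid x',\zeta\big]\le\frac{Ms}{\sqrt n}.
\end{equation}
Given such a pilot, put
\[
J=\lceil\log_2(30M)\rceil,\quad \eta=\min\{\epsilon/3,2^{-J}\},\quad
Q=\lceil480M\log(8N)\rceil,\quad \lambda=\lceil C\log(8Q)\rceil .
\]

\boxit{\textbf{Elimination method.} Start with $V=Y$. Repeat the following $Q$
times, or until $V$ is empty.
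\begin{enumerate}
\item Form $U$, $x$ and $A$. Query $f(x)$ and probe $f$ at $x$.
\item Draw $n\in\{1,2,4,\dots,2^J\}$ with $\P[n\ge2^j]=2^{-j}$ for $0\le j\le J$,
and compute $\bar g$.
\item Let $m=\lambda n$ and draw independent $u_1,\dots,u_m\sim N(0,A)$. Obtain
$b_i=\ip{g-\bar g}{u_i}$, and put
\[
\widehat\sigma^2=\frac1m\sum_ib_i^2,\qquad
\widehat Z(y)=\ip{\bar g}{y-x}+\frac1m\sum_ib_i\ip{A^{-1}u_i}{y-x}.
\]
\item Delete from $V$ every $y\in U$ with
$\widehat Z(y)-\widehat\sigma/\sqrt n\ge-\epsilon$.
\end{enumerate}
Return the point $x$ from Step 1 with the smallest value.}

The method does not need to know $s$. Step~3 is a control variate of the kind used
in~\cite{SEGA}. It contributes a second factor $1/\sqrt n$, so that the error is of
order $1/n$ at a cost of order $\lambda n$. The random batch size is borrowed from
multilevel Monte Carlo~\cite{RG}.

\begin{lemma}\label{lem:elim}
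Given a pilot with constant $M$, the method can be run with at most
\[
CM\log(2N)\log^2\big(4M\log(2N)\big)
\]
calls so that $f(\widehat x)\le\min_Yf+2\epsilon$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
First suppose that the inner products are exact. Consider one round and one
$y\in U$, and put $\sigma=\|g-\bar g\|_A$. The pairs
$(b_i,\ip{A^{-1}u_i}{y-x})$ are Gaussian, with variances $\sigma^2$ and at most one,
and with covariance $\ip{g-\bar g}{y-x}$. By (F3), with probability at least
$1-1/(8Q)$ over Step~3,
\begin{equation}\label{eq:test}
|\widehat Z(y)-Z(y)|\le\frac{\sigma}{2\sqrt n}\qquad\text{and}\qquad
\frac\sigma2\le\widehat\sigma\le2\sigma .
\end{equation}
On this event, $y$ is deleted only if $Z(y)\ge-\epsilon$, and it is deleted whenever
$Z(y)+\epsilon\ge5\sigma/(2\sqrt n)$.

\emph{Progress.} Condition on the past and on $(x',\zeta)$, and let
$w(y)=(Z(y)+\epsilon)_+/(5Ms)$. The first bound in~\eqref{eq:pilot} gives
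$w(y)\le1$. By the second bound, for each $n$ we have $\sigma\le2Ms/\sqrt n$ with
probability at least $1/2$. Thus, given any $n\ge1/w(y)$, the point $y$ is deleted
with probability at least $1/4$. If $w(y)\ge2^{-J}$, then
$\P[n\ge1/w(y)]\ge w(y)/2$. In every case,
\[
\P[\,y\text{ is deleted}\,]\ge\tfrac18\big(w(y)-2^{-J}\big).
\]
Since $Z$ has mean zero on $U$,
\[
\avg_U\,(Z+\epsilon)_+\ge\max\Big\{\epsilon,\ \tfrac12\avg_U|Z|\Big\}\ge\frac s3 .
\]
So $w$ has average at least $1/(15M)$, while $2^{-J}\le1/(30M)$. The expected number
of deletions is therefore at least $|U|/(240M)\ge|V|/(480M)$. After $Q$ rounds
$\E|V|\le1/8$, so $V$ is empty with probability at least $7/8$.

\emph{Correctness.} Let $y^*$ minimize $f$ over $Y$. With probability at least
$7/8$, the event~\eqref{eq:test} holds for $y^*$ in every round with $y^*\in U$. In
the round that deletes $y^*$ we then have $Z(y^*)\ge-\epsilon$,
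and~\eqref{eq:probe} gives $f(x)\le f(y^*)+2\epsilon$.

\emph{Cost.} We have $\E n\le J+1$. Stop early if the sum of the batch sizes would
exceed $8Q(J+1)$; this happens with probability at most $1/8$. All directions in a
round can be drawn before any inner product is measured. We may therefore apply
Lemma~\ref{lem:fd} once per round with $\theta=1/(8Q)$, which changes the success
probability by at most $1/8$. The four failure probabilities sum to $1/2$, and the
number of calls is at most $C\lambda Q(J+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

We construct a pilot for each part, and apply Lemma~\ref{lem:elim} with
$\epsilon/2$ in place of $\epsilon$.

\paragraph{Part (a)---Values only:}
We first put the candidates in a good position by the outlier removal procedure of
Dunagan and Vempala~\cite{DV}. (A related normalization is used for point location
in~\cite{HKLM}.) For $U\subseteq V$ with mean $x$, let
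\[
\Sigma(U)=\epsilon^2I+\frac1{|V|}\sum_{y\in U}(y-x)(y-x)^\top,\qquad
D=2d\log(1+\epsilon^{-2})\ge d .
\]
Start with $U=V$. While some $y\in U$ has $\|y-x\|^2_{\Sigma(U)^{-1}}>D$, remove it
from $U$ and update $x$. The scatter matrix of a set is smallest about its own mean,
so
\[
\Sigma(U\setminus\{y\})\preceq\Sigma(U)-\frac1{|V|}(y-x)(y-x)^\top .
\]
Each removal therefore lowers $\log\det\Sigma(U)$ by at least $D/|V|$. Since
$\epsilon^2I\preceq\Sigma(U)\preceq(1+\epsilon^2)I$, the total decrease is at most
$D/2$. The procedure thus ends with $|U|\ge|V|/2$. Put $\Sigma=\Sigma(U)$ and
$A=D\Sigma$, so that $\|y-x\|_{A^{-1}}\le1$ on $U$.

We estimate $g$ by compressed sensing in the norm
\[
\|w\|_\circ=\epsilon\|w\|_2+\avg_{y\in U}|\ip{w}{y-x}| .
\]
That is, we measure $g$ along $n$ independent $N(0,\Sigma)$ directions, and let
$\bar g$ minimize $\|\cdot\|_\circ$ among all vectors with the same measurements.
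By~\eqref{eq:probe}, $\|g\|_\circ\le2s$.

For any $w$, we have $\epsilon\|w\|_2\le\|w\|_\Sigma$ and
$|\ip{w}{y-x}|\le\sqrt D\|w\|_\Sigma$ on $U$. Hence
\[
\|w\|_\Sigma^2\le\epsilon^2\|w\|_2^2+\avg_U\ip{w}{y-x}^2
\le\sqrt D\,\|w\|_\Sigma\|w\|_\circ ,
\]
and so $\|w\|_A\le D\|w\|_\circ$. In particular, $\|g\|_A\le2Ds$.

Next we bound the Gaussian width of
$\mathcal K=\{\Sigma^{1/2}w:\|w\|_\circ\le1\}$. Let $\omega\sim N(0,I)$ and
$X_y=\ip{\Sigma^{-1/2}\omega}{y-x}$, which has variance at most $D$ for $y\in U$. If
$\|w\|_\circ\le1$, then $|\ip{w}{y-x}|\le D$ on $U$. Therefore, for every $\tau>0$,
\begin{align*}
\ip{\omega}{\Sigma^{1/2}w}
&=\epsilon^2\ip{\Sigma^{-1/2}\omega}{w}+\frac1{|V|}\sum_{y\in U}X_y\ip{w}{y-x}\\
&\le\|\omega\|_2+\tau+D\avg_{y\in U}\,(|X_y|-\tau)_+ .
\end{align*}
We have $\E(|X_y|-\tau)_+\le\sqrt D\,e^{-\tau^2/(2D)}$. Taking
$\tau=\sqrt{2D\log D}$ shows that the width is at most $C\sqrt{D\log D}$.

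Since $\|\bar g-g\|_\circ\le2\|g\|_\circ\le4s$, the vector
$\Sigma^{1/2}(\bar g-g)$ lies in $4s\mathcal K$. It also lies in the kernel of an
$n\times d$ standard Gaussian matrix. By (F2),
\[
\E\big[\|\bar g-g\|_A\mid x',\zeta\big]\le\frac{CD\sqrt{\log D}\;s}{\sqrt n}.
\]
The pilot thus has constant $M=CD\sqrt{\log D}\le Cd\,(\ell+\log d)^{3/2}$, and
Lemma~\ref{lem:elim} gives (a).

\paragraph{Part (b)---Values and noisy subgradients:}
Take $U=V$ and $A=I$, and let $\bar g$ be the average of $n$ noisy subgradients at
$x'$. Each has mean $\nabla f(x')$ and second moment at most one. Hence, for
$n\le\eta^{-2}$,
\[
\E\big[\|\bar g-g\|_2\mid x',\zeta\big]\le\frac1{\sqrt n}+\eta\le\frac2{\sqrt n}.
\]
Since $\|g\|_2\le2$ and $s\ge\epsilon$, this pilot has constant $M=2/\epsilon$.
Lemma~\ref{lem:elim} gives (b).

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:ubproof}

Let $0<\beta\le1/2$. Let $Y$ consist of the $k$-sparse points of the cube whose
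entries are multiples of $\beta r$. Then $N\le(3d/\beta)^k$, and we may take
\[
R=2r\sqrt k,\qquad L_2=L\,d^{1/2-1/\bar p}.
\]
An oracle with parameters $(p,L)$ also has parameters $(2,L_2)$. Rounding a sparse
minimizer toward zero shows that $\min_Yf\le\min_\Sset f+\beta L_2R$.

Run either method of Theorem~\ref{thm:finite} with $\epsilon=\beta L_2R$, repeat it
$\lceil\log_2(1/\beta)\rceil$ times, and keep the best output. All runs fail with
probability at most $\beta$, and every point of $\operatorname{conv}Y$ has error at
most $L_2R$. The expected error is therefore at most $3\beta L_2R$. The two methods
make at most
\[
C\,dk\log^6(d/\beta)\qquad\text{and}\qquad C\,\frac k\beta\log^4(d/\beta)
\]
calls, respectively. Part (a) follows with $\beta=\delta/(6d)$. Part (b) follows
with $\beta=Ck\log^4(dT)/T$ if this number is at most $1/2$. Otherwise the output
$0$ already satisfies the claimed bound.

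\section{Discussion}

For the three classes of ABRW, the noise in the function values is not needed for
the lower bounds until the number of queries reaches about $d^2$ or $dk$. Beyond
that point the lower bounds are due entirely to it. When the subgradient noise is
Euclidean and the minimizer is sparse, exact values help much earlier, and they
double the exponent of the rate.

Several questions remain. Our methods store the candidate set, so their running
time is exponential in $k$, and we do not know whether $\widetilde O(dk)$ values
suffice in polynomial time. For sparse minimizers with $2<p<\infty$, the threshold
$dk$ and the rate for $T\le k^2$ are sharp, but our bounds do not match in between.
We have not optimized the logarithmic factors. Finally, Oracle A is bounded almost
surely, whereas Oracle B meets only the second-moment condition. It would be useful
to have the lower bounds for $p>2$ with bounded noise as well.

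\appendix

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

Fix $v$, and regard $\xi=(\xi_1,\dots,\xi_K)$ as a standard Gaussian vector with
$Kd_0\le d^2$ coordinates. Let $\mathcal W$ be the sequence of answers, and let
$\widehat\tau\in\{1,\dots,K\}^T$ list the indices returned by the max queries.

\paragraph{The posterior distribution:}
For a fixed $\tau\in\{1,\dots,K\}^T$, define the \emph{$\tau$-run} of the strategy by
answering its $j$th max query $x$ with $(\tau_j,\ip{a_{\tau_j}}{x})$, whether or not
$\tau_j$ is the maximizing index. (Extend the strategy arbitrarily, within its query
budget, to inconsistent answers.) Let $\mathcal W_\tau$ be the answers of this run.

The $\tau$-run makes at most $n$ adaptive linear measurements of $\xi$. Let
$\Pi_\tau$ be the orthogonal projection onto their span. Each measurement involves
one vector $\xi_t$, so $\Pi_\tau$ is block diagonal. Orthonormalize the measurements
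in order. By induction, each new direction reveals a standard normal variable that
is independent of the past. It follows that
\[
\E\exp\big(\|\Pi_\tau\xi\|_2^2/4\big)\le2^{n/2},
\]
and that $(I-\Pi_\tau)\xi$ has law $N(0,I-\Pi_\tau)$ given $\mathcal W_\tau$.

The event $\widehat\tau=\tau$ occurs exactly when every index reported in the
$\tau$-run is the first maximizing one, and on this event
$\mathcal W=\mathcal W_\tau$. Given $\mathcal W_\tau$, all queries and reported
values are fixed. The event is then an intersection of inequalities, each involving
a single $\xi_t$. Put
\[
q_\tau=\P[\widehat\tau=\tau\mid\mathcal W_\tau],\qquad \Pi=\Pi_{\widehat\tau},
\qquad h=\log(1/q_{\widehat\tau}).
\]
Given $\mathcal W$, then, the vector $\Pi\xi$ is known, and $(I-\Pi)\xi$ has law
$N(0,I-\Pi)$ conditioned on a product event of probability $e^{-h}$. In particular,
$\xi_1,\dots,\xi_K$ are independent given $\mathcal W$. This is the analog of the
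rectangle property used in distributed estimation~\cite{BGMNW}.

\paragraph{The posterior stays close to the prior:}
Summing over the $K^T$ values of $\tau$ gives
\[
\E e^h=\sum_\tau\P[q_\tau>0]\le K^T,\qquad
\E\exp\big(\|\Pi\xi\|_2^2/4\big)\le K^T2^{n/2}.
\]
By Jensen's inequality, $\E h\le T\log K$ and $\E\|\Pi\xi\|_2^2\le4T\log K+2n$. Apply
(F1) on the kernel of $\Pi$. The squared $W_2$-distance from the posterior to
$N(0,I)$ is then at most $2h+\|\Pi\xi\|_2^2+n$.

For each of the $Kd_0$ coordinates $j$, let $w_j$ be the $W_2$-distance between the
posterior law of $\xi(j)$ and $N(0,1)$. A coupling of two vectors also couples their
coordinates, so
\begin{equation}\label{eq:transport}
\sum_j\E w_j^2\le3n+6T\log K .
\end{equation}

\paragraph{From distances to divergences:}
Let $\varphi(u)=\exp(-\alpha u-\alpha^2/2)$ and
$\rho_j=\E[\varphi(\xi(j))\mid\mathcal W]$. Replacing $v$ by $v+e_i$ subtracts
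$\alpha$ from coordinate $i$ of each $a_t$ in the group of $i$. By conditional
independence, $d\P_{v+e_i}/d\P_v$ is the product of the corresponding $k_0$ factors
$\rho_j$. Each $j$ occurs for exactly one $i$. Hence
\begin{equation}\label{eq:additive}
\sum_i\KL{\P_v}{\P_{v+e_i}}=\sum_j\E[-\log\rho_j].
\end{equation}

If $K=1$, then $h=0$ and $-\log\rho_j=\alpha(\Pi\xi)(j)+\alpha^2\Pi_{jj}/2$. Here
$\Pi\xi=\E[\xi\mid\mathcal W]$ has mean zero, so the sum~\eqref{eq:additive} is at
most $\alpha^2n/2$.

Otherwise $k_0\ge C_1\Lambda^2$. For large $C_1$ this gives $\alpha\le1/2$ and
$2d^2e^{-1/(8\alpha^2)}\le1$. The truncation $\varphi_0=\min\{\varphi,e\}$ is
$e\alpha$-Lipschitz. For $\omega\sim N(0,1)$, a change of measure gives
\[
0\le\delta:=1-\E\varphi_0(\omega)\le\P[\omega>1/\alpha-\alpha/2]
\le\min\{1/4,\ e^{-1/(8\alpha^2)}\}.
\]
Put $\rho_j^0=\E[\varphi_0(\xi(j))\mid\mathcal W]$. Then $\rho_j^0\le\rho_j$ and
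$|1-\rho_j^0|\le e\alpha w_j+\delta$. We claim that
\begin{equation}\label{eq:secondorder}
-\log\rho_j\le(1-\rho_j^0)+C\alpha^2w_j^2+2\delta^2 .
\end{equation}
If $\rho_j^0\ge1/2$, this follows from $-\log u\le(1-u)+(1-u)^2$, which is valid for
$u\ge1/2$. If $\rho_j^0<1/2$, then $e\alpha w_j\ge1/4$, and Jensen's inequality gives
\[
-\log\rho_j\le\frac{\alpha^2}2+\alpha\,\E[\xi(j)\mid\mathcal W]
\le\frac18+\alpha w_j\le C\alpha^2w_j^2 .
\]
This proves~\eqref{eq:secondorder}. Its first term has expectation $\delta$, so
$\E[-\log\rho_j]\le C\alpha^2\E w_j^2+2\delta$. Summing over $j$ and
using~\eqref{eq:transport}, \eqref{eq:additive} and $2d^2\delta\le1$ proves the lemma.

\section{Proof of Lemma~\ref{lem:fd}}\label{app:fd}

Let $o_1,\dots,o_l$ be an orthonormal basis of the span of the $u_i$, so that
$l\le\min\{m,d\}$. Let $b$ be the side of the cube from which $x'$ is drawn. For
$h>0$ smaller than the distance from this cube to the boundary of $\Sset$, compute
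\[
\frac{f(x'+ho_i)-f(x')}{h}=\ip{\nabla f(x')}{o_i}+\varepsilon_i,\qquad i\le l .
\]
By convexity, almost surely
$0\le\varepsilon_i\le\ip{\nabla f(x'+ho_i)-\nabla f(x')}{o_i}$. Given $o_i$, the laws
of $x'$ and $x'+ho_i$ are at total variation distance at most $h\sqrt d/b$. Since
$\|\nabla f\|_2\le1$, it follows that $\E\varepsilon_i\le2h\sqrt d/b$.

Put $\varepsilon=\sum_i\varepsilon_io_i$. The method draws $\zeta$ itself, so it
knows the inner product of $\nabla f(x')+\varepsilon+\zeta$ with every $u_i$. These
are the numbers that it returns. Given $x'$ and the directions, the vector
$\varepsilon$ is fixed. Two balls of radius $\eta$ whose centers differ by
$\varepsilon$ contain a common ball of radius $\eta-\|\varepsilon\|_2/2$, if this is
positive. The laws of $\varepsilon+\zeta$ and $\zeta$ are therefore at total
variation distance at most $d\|\varepsilon\|_2/(2\eta)$. The expectation of this
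bound is at most $d^{5/2}h/(b\eta)$, which is less than $\theta$ for small $h$. This
proves the lemma.

An error of size $\nu$ in each function value changes each $\varepsilon_i$ by at
most $2\nu/h$. On the cube, both $b$ and $h$ can be taken inverse polynomial in $d$
and the inverse accuracy. Theorem~\ref{thm:upper} therefore needs the values only to
inverse polynomial precision.

\end{document}
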